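# Faster than Square-Root Acceleration via Subspace-Momentum with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-Momentum (SM), proposed by Nguyen and Nguyen to save memory, keeps heavy-ball momentum in a $k$-dimensional subspace and runs SGD elsewhere. Its known guarantee only matches SGD. We determine its sample complexity on streaming least squares and show that it beats accelerated SGD.

Suppose the Hessian has eigenvalues $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, and the subspace is spanned by sampled gradients. At the best rank, SM needs $\Theta(d^{(\alpha^2+\alpha-1)/(3\alpha-2)})$ samples per halving of the risk. This is polynomially fewer than SGD, heavy ball, Nesterov's method and accelerated SGD under any constant tuning.

We also find the optimal subspace for every spectrum with $k$ flat directions. It obeys a cube-root law: when half of the spectrum is flat, the worst-case sample complexity is $\Theta(d\kappa^{1/3})$, where $\kappa$ is the condition number. The optimal subspace is a slight rotation of the top eigenspace, yet the top eigenspace itself needs $\Theta(d\kappa)$ samples.

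## 1 Introduction

Compressing an optimizer's state is usually treated as an approximation, so the best hope is to lose nothing. Nguyen & Nguyen (2025) observed something stronger. In their language-model experiments, confining momentum to a subspace computed from a stochastic gradient *improved* on full momentum, while random subspaces did poorly. Their theorem gives the rate of SGD for every subspace. They left open why or when a subspace helps, and how it should be chosen.

Least squares is a demanding test for these questions, because full heavy-ball momentum does not reduce its sample complexity at all (Kidambi et al., 2018; Morwani et al., 2026). SM combines two methods that are equally slow there. It also has just one step size $\eta$, and every gradient is eventually applied with total weight $\eta$ in every direction. We show that it nevertheless surpasses square-root acceleration, and by exactly how much.

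**Our contributions.**

- **Gradient snapshots (Section 3).** For a fixed subspace spanned by sampled gradients, we prove matching upper and lower bounds on power-law spectra. A single tuning uses polynomially fewer samples than accelerated SGD and polynomially fewer steps than heavy ball with exact gradients.
- **Optimal subspaces (Section 4).** We prove a lower bound for every subspace and every Hessian, and attain it when the spectrum has $k$ flat directions. This gives the cube-root law.
- **Extensions (Section 5).** A tilted subspace gives Nesterov's rate on classes of non-quadratic functions where heavy ball cannot accelerate. We also analyze subspace switching for every spectrum.

**Table 1.** Samples per halving of the risk, with optimally tuned constant parameters. Bold rows are new.

| Method | $\lambda_i\asymp i^{-\alpha}$ | $\alpha=3$ | Half of the spectrum flat, worst case |
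|---|---|---|---|
| SGD, heavy ball, SM on an eigenspace | $\Theta(d^{\alpha})$ | $d^{3}$ | $\Theta(d\kappa)$ |
| Nesterov, accelerated SGD | $\Omega(d^{\alpha^2/(2\alpha-1)})$ | $d^{9/5}$ | $\Omega(d\kappa^{1/2})$ |
| **SM, gradient snapshot** | $\Theta(d^{(\alpha^2+\alpha-1)/(3\alpha-2)})$ | $d^{11/7}$ | not studied |
| **SM, optimal subspace** | $\tilde\Theta(d^{\max\{1,\alpha^2/(3\alpha-2)\}})$ | $d^{9/7}$ | $\Theta(d\kappa^{1/3})$ |

## 2 Preliminaries

### 2.1 Momentum Methods

Let $P$ be the orthogonal projector onto a subspace $U\subseteq\mathbb R^d$, and let $Q=I-P$. Fix $\eta>0$ and $\beta\in[0,1)$, and put $\delta=1-\beta$. Given stochastic gradients $g_t$, SM starts from $m_{-1}=0$ and iterates
$$m_t=\beta m_{t-1}+\delta Pg_t,\qquad x_{t+1}=x_t-\eta(m_t+Qg_t).\tag{1}$$
The choice $U=\{0\}$ is SGD, and $U=\mathbb R^d$ is heavy ball. We compare SM with the family
$$m_t=\beta m_{t-1}+\delta g_t,\qquad x_{t+1}=x_t-\eta\big(\rho m_t+(1-\rho)g_t\big),\qquad\rho\in[0,1].\tag{2}$$
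This family contains Nesterov's method and the accelerated SGD of Jain et al. (2018); see Ma & Yarats (2019).

### 2.2 Assumptions and Notations

**Model.** Each sample is a pair $(a,\langle a,x^*\rangle+\varepsilon)$, where $a\sim N(0,H)$ and $\varepsilon$ is independent with mean $0$ and variance $\sigma^2$. Each $g_t$ averages the gradient of half the squared error over $B$ fresh samples. We translate so that $x^*=0$ and write $\ell(x)=x^\top Hx$, which is twice the excess risk.

Then $g_t=Hx_t+\xi_t$, where $\xi_t$ is conditionally centered. The Gaussian fourth-moment formula gives
$$\frac{\ell(x_t)+\sigma^2}{B}H\preceq\operatorname{Cov}(\xi_t\mid\text{past})\preceq\frac{2\ell(x_t)+\sigma^2}{B}H.\tag{3}$$

**Notations.** The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d=\mu>0$, with orthonormal eigenvectors $e_i$. We put
$$\kappa=\lambda_1/\mu,\qquad S_k=\sum_{i>k}\lambda_i,\qquad h=\|PH^{-1}P\|=\max_{x\neq0}\frac{\|Px\|^2}{\ell(x)}.$$
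For vectors and matrices, $\|X\|_A^2=\operatorname{tr}(X^*AX)$. An unmarked matrix norm is the operator norm. The symbols $\lesssim,\asymp,c,C$ hide constants that depend only on the power-law parameters, or only on the parameter $\chi$ of Section 4.

**Complexity measures.** A tuning has *halving time* $n\ge1$ if, for all $x_0$ and $\sigma$,
$$\mathbb E\ell(x_t)\le24\cdot2^{-t/n}\ell(x_0)+\sigma^2\quad(t\ge0),$$
$$\mathbb E\ell\Big(\frac1t\sum_{i=t}^{2t-1}x_i\Big)\lesssim2^{-t/n}\ell(x_0)+\frac{d\sigma^2}{Bt}\quad(t\ge n).$$
The last term is the optimal statistical rate. For lower bounds we take $\sigma=0$ and define the *sample complexity*
$$\mathcal N(U)=\inf_{\eta,\beta,B}\ B\cdot\sup_{x_0\ne0}\frac{\sum_{t\ge0}\mathbb E\ell(x_t)}{\ell(x_0)}.$$
Halving time $n$ implies $\mathcal N(U)\lesssim Bn$. We define $\mathcal N_{\rm full}$ in the same way for (2), optimizing over $\rho$ too.

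The baselines obey the following bounds. Morwani et al. (2026) obtained the same orders, for the spectral radius, for heavy ball and for (2) on power laws. Appendix C has a short proof for our measure.

**Proposition 2.1.**

(a) If orthonormal eigenvectors $e_i$, $i\in\mathcal I$, each lie in $U$ or in $U^\perp$, then $\mathcal N(U)\ge\sum_{i\in\mathcal I}\lambda_i/(4\mu)$. In particular, every $H$-invariant subspace has $\mathcal N(U)\ge\operatorname{tr}H/(4\mu)$.

(b) $\mathcal N_{\rm full}\gtrsim\mu^{-1}\sum_i\min\{\lambda_i,\operatorname{tr}H/\mathcal N_{\rm full}\}$. If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, then $\mathcal N_{\rm full}\gtrsim d^{\alpha^2/(2\alpha-1)}$.

## 3 Subspace-Momentum with a Gradient Snapshot

A *rank-$k$ snapshot* $U_k$ is the span of $k$ single-sample gradients, drawn once at any point $x\ne x^*$. Each gradient is almost surely a nonzero multiple of its covariate. Hence $U_k=\operatorname{range}(H^{1/2}G)$ for a standard Gaussian $G\in\mathbb R^{d\times k}$.

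For a linear layer with at least $k$ outputs, this is generically the top-$k$ input-side singular subspace of one gradient with batch size $k$. It is therefore an instance of the selection rule of Nguyen & Nguyen.

### 3.1 Tight Sample Complexity

**Theorem 3.1.** Let $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, let $d$ be large enough, and put
$$k_*=\big\lceil d^{\frac{2\alpha-1}{3\alpha-2}}\big\rceil,\qquad N_*=d^{\frac{\alpha^2+\alpha-1}{3\alpha-2}}.$$
Each of the following holds with probability at least $1-Ce^{-cd^{2/3}}$ over the snapshot.

(a) For every $B\le\sqrt{k_*}$, SM on $U_{k_*}$ has halving time $O(N_*/B)$, for suitable $\eta\asymp Bk_*^{\alpha-1}$ and $\delta\asymp Bk_*^{-\alpha}$.

(b) For any given rank $k\le d/2$, we have $\mathcal N(U_k)\gtrsim N_*$.

The proofs are in Appendices B and C. The exponent of $N_*$ is $1+\frac{(\alpha-1)^2}{3\alpha-2}$, while that of Proposition 2.1(b) is $1+\frac{(\alpha-1)^2}{2\alpha-1}$. So SM wins for every $\alpha>1$, with momentum on a vanishing fraction of the directions.

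At $B=\lfloor\sqrt{k_*}\rfloor$ the halving time is
$$O\Big(\sqrt\kappa\cdot d^{-\frac{(\alpha-1)^2}{2(3\alpha-2)}}\Big).$$
Heavy ball needs order $\sqrt\kappa$ steps per halving even with exact gradients.

### 3.2 Why a Noisy Subspace Helps

SM is a damped mechanical system that is heavy along $U$ and light along $U^\perp$ (Appendix A). A sharp eigenvector lying inside $U$ is an oscillator with very little friction, and it accumulates gradient noise. If the eigenvector sticks out of $U$ slightly, its motion drags the light coordinates, which dissipate the energy. The following definition quantifies this.

**Definition 3.2.** Let $\gamma\ge\mu$ and $K\ge1$. The subspace $U$ *leaks up to scale $\gamma$ with constant $K$* if $\|QHQ\|\le K\gamma$ and
$$I\preceq K\Big(\frac1sH^{1/2}QH^{1/2}+s(H+sI)^{-1}\Big)\qquad\text{for all }s\in[\mu,\gamma].\tag{4}$$

The first condition says that $U$ captures the large curvature. The second says that an error concentrated on curvatures far above $s$ has a visible gradient outside $U$. An exact top eigenspace satisfies only the first with a moderate constant. The sampling error of a snapshot supplies the second at all scales simultaneously (Lemma B.3).

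## 4 Optimal Subspace Selection

### 4.1 The Best Subspace of Each Rank

Define
$$F(k)=\sum_{i\le k}\sqrt{\frac{\lambda_i}{\lambda_k}}+\sum_{i>k}\frac{\lambda_i}{\mu}.$$

**Theorem 4.1.**

(a) For every $H$ and every $k$-dimensional $U$, we have $\mathcal N(U)\ge cF(k)$ with an absolute constant $c>0$. Also $\mathcal N(U)\ge\operatorname{tr}(QH)/(4\mu)$.

(b) Suppose $1\le k\le d/2$ and $\lambda_{d+1-k}\le\chi\mu$. Let
$$U=\operatorname{span}\{\cos\theta_i\,e_i+\sin\theta_i\,e_{d+1-i}:i\le k\},\qquad\sin^2\theta_i=\frac{\mu}{2\sqrt{\lambda_i\lambda_k}}.\tag{5}$$
For every $B$, some tuning of SM on $U$ has halving time
$$O\Big(\frac{F(k)}B+\sqrt{\frac{\lambda_1}{\lambda_k}}+\frac{\lambda_{k+1}}\mu\Big).$$
Consequently $\inf_{\dim U=k}\mathcal N(U)\asymp F(k)$.

The first sum in $F(k)$ compares the top eigenvalues with $\lambda_k$ rather than with $\mu$. The subspace thus splits the spectrum into two separately conditioned problems and accelerates the upper one.

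Part (a) also shows that a uniformly random subspace with $k\le d/2$ gives no gain. Indeed $\mathbb E\operatorname{tr}(QH)\ge\operatorname{tr}H/2$, so $\mathbb E\mathcal N(U)\ge\operatorname{tr}H/(8\mu)$.

### 4.2 The Cube-Root Law

**Corollary 4.2.** Suppose $d\ge2$ and at least half of the eigenvalues are at most $\chi\mu$. Then some subspace has halving time $O(\kappa^{1/3})$ at $B=d$, and so $\mathcal N(U)\lesssim d\kappa^{1/3}$. If $4$ divides $d$, there is such a spectrum on which every subspace has $\mathcal N(U)\gtrsim d\kappa^{1/3}$, and on which $\mathcal N_{\rm full}\gtrsim d\kappa^{1/2}$.

*Proof.* Take the largest $k\le d/2$ with $\lambda_k\ge\mu\kappa^{1/3}$. Then $\sqrt{\lambda_1/\lambda_k}\le\kappa^{1/3}$ and $\lambda_{k+1}/\mu\le\max\{\kappa^{1/3},\chi\}$, and Theorem 4.1(b) applies.

For the lower bounds, take the eigenvalues $\kappa\mu$, $\kappa^{1/3}\mu$, $\mu$ with multiplicities $d/4$, $d/4$, $d/2$. If $k\le d/4$, the second sum in $F(k)$ is at least $d\kappa^{1/3}/4$. Otherwise the first sum is. Proposition 2.1(b) gives $\mathcal N_{\rm full}\gtrsim d\kappa\min\{1,d/\mathcal N_{\rm full}\}$, which implies the last claim. ∎

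In this example the angles in (5) are $O(\kappa^{-1/6})$. Setting them to zero raises the cost to $\Theta(d\kappa)$. The fraction one half cannot be lowered: if $\lambda_1$ has multiplicity at least $(\frac12+\epsilon)d$, its eigenspace meets $U$ or $U^\perp$ in dimension at least $\epsilon d$. Proposition 2.1(a) then gives $\mathcal N(U)\ge\epsilon d\kappa/4$ for every $U$.

Power laws satisfy the flatness hypothesis for all $k\le d/2$. Minimizing $F$ gives order $d$ for $\alpha<2$, order $d\sqrt{\log d}$ for $\alpha=2$, and order $d^{\alpha^2/(3\alpha-2)}$ for $\alpha>2$.

These rates do not conflict with the $\sqrt\kappa$ oracle lower bound, because $U$ carries information about $H$.

## 5 Non-Quadratic Objectives and Subspace Switching

The benefit of tilting does not require a constant Hessian.

**Theorem 5.1.** Let $H,k,\chi$ be as in Theorem 4.1(b). There are a $k$-dimensional $U$ and parameters $\eta,\beta$, depending only on $H,k,\chi$, with the following property. Let $f$ be any $\mu$-strongly convex function satisfying
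$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2\quad\text{for all }x,y.$$
Then SM with exact gradients satisfies
$$\mu\|x_t-x^*\|^2\lesssim2^{-t/n}\big(f(x_0)-f(x^*)\big),\qquad n\lesssim\sqrt\kappa+\lambda_{k+1}/\mu.$$

For $H=\operatorname{diag}(L,L,\mu,\mu)$ and $k=2$, this is Nesterov's rate. That class contains the planar counterexamples of Goujaud et al. (2023), padded with a quadratic. Hence no constant tuning of heavy ball accelerates on it.

Nguyen & Nguyen also redraw the snapshot periodically and reset the buffer. A reset discards part of the recent gradients, so our lower bounds do not apply. When resets are frequent compared with $1/\delta$, a different and simpler effect appears.

**Theorem 5.2.** Let $H\succ0$ be arbitrary, $\sigma=0$, $B=1$, $j\ge2$ and $k=2j+1\le d/2$. Every $\lceil320S_j/\mu\rceil$ steps, draw a fresh rank-$k$ snapshot, reset the buffer, and set $\eta=1/(20\operatorname{tr}(QH))$. If $\beta$ is close enough to $1$, each period multiplies $\mathbb E\ell$ by at most $3/4$.

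This is the cost of SGD with the top $j$ eigenvalues removed. In this regime the buffer is nearly inactive and the method acts as randomized deflation. In Sections 3 and 4, by contrast, nothing is discarded and the whole gain comes from momentum. Appendix D proves both theorems.

## 6 Related Works

GaLore (Zhao et al., 2024) keeps optimizer states in a gradient subspace. SM, FRUGAL (Zmushko et al., 2025) and the residual correction of Yang et al. (2026) also update the complement, and come with convergence guarantees. Glentis et al. (2025) keep momentum only in the last layer. We know of no earlier tight analysis of the choice of subspace, or of a rate beyond the square root for (1).

Kidambi et al. (2018), Paquette & Paquette (2021) and Morwani et al. (2026) show the limits of stochastic heavy ball. Jain et al. (2018) and Ferbach et al. (2025) accelerate by adding a direct gradient term, which acts as Hessian-driven damping (Shi et al., 2022). In SM the damping comes from the failure of $P$ and $H$ to commute. Our comparison covers one buffer with constant parameters. It excludes schedules and methods with many buffers (Yarotsky, 2025).

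Our proofs borrow four ideas:

- the convolution equation for the risk (Paquette & Paquette, 2021);
- the Plancherel proof of the Gearhart–Prüss theorem (see Helffer & Sjöstrand, 2010);
- randomized range finding (Halko et al., 2011);
- linear coupling (Allen-Zhu & Orecchia, 2017).

**Comparison with low-rank preconditioning.** A stored basis can also be used to rescale the gradient explicitly (Gonen & Shalev-Shwartz, 2015; Ma & Belkin, 2017). Wan & Fang (2026) combine this with accelerated SGD and obtain optimal statistical rates. Such methods can be faster than SM, and we do not claim that SM is the fastest solver for regression. Our results determine what the placement of momentum achieves on its own.

## 7 Conclusion and Future Works

Restricting momentum can make it polynomially more effective. On least squares, an exact eigenspace or a uniformly random subspace gives nothing, a noisy snapshot beats accelerated SGD, and the best subspace obeys a cube-root law.

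**Future works.** Our tunings use the spectrum and take $\beta$ close to $1$. The empirical gains of Nguyen & Nguyen occur with adaptive step sizes and $\beta=0.9$. Our theorems therefore exhibit a mechanism but do not show that it drives those experiments. Extending the analysis to Subset-Norm step sizes, and to snapshots of non-Gaussian data, remains open.

## Appendix A. Setup and Basic Facts

Let $v_t=x_{t+1}-x_t$ and $v_{-1}=0$. Define the mass matrix $M$ and its shifts by
$$M=\frac1{2\eta}\Big(Q+\frac{1+\beta}\delta P\Big),\qquad M_+=M+\frac I{2\eta}=\frac1\eta\Big(Q+\frac P\delta\Big),\qquad M_-=M-\frac I{2\eta}=\frac\beta{\eta\delta}P.$$
Since $Pv_t=-\eta m_t$ and $Qv_t=-\eta Qg_t$, iteration (1) is equivalent to
$$M(v_t-v_{t-1})+\frac1{2\eta}(v_t+v_{t-1})+Hx_t=-\xi_t.\tag{6}$$
We often use the bound $\|Pv\|^2\le2\eta\delta\|v\|_M^2$.

The state $\mathbf x_t=(x_t,v_{t-1})$ obeys $\mathbf x_{t+1}=\Phi\mathbf x_t-\Gamma\xi_t$, where
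$$\Phi(x,v)=(x+v',v'),\qquad M_+v'=M_-v-Hx,\qquad\Gamma\xi=(M_+^{-1}\xi,M_+^{-1}\xi).$$
States are measured by $\|(x,v)\|^2=\|x\|_H^2+\|v\|_M^2$, and operators on states by the induced norm.

The *impulse response* is $(X_t,V_{t-1})=\Phi^{t-1}\Gamma H^{1/2}$ for $t\ge1$, with $X_t=0$ for $t\le0$. Thus
$$X_1=V_0=M_+^{-1}H^{1/2},\qquad V_1=\beta PV_0-M_+^{-1}HV_0,\qquad QV_t=-\eta QHX_t\ \ (t\ge1).\tag{7}$$
The *noise load* is $\Lambda=\sum_t\|X_t\|_H^2$.

**Fact 1 (orthogonality).** The $\xi_j$ are martingale differences. So for every quadratic form $q$ on states,
$$\mathbb Eq(\mathbf x_t)=q(\Phi^t\mathbf x_0)+\sum_{j<t}\mathbb Eq(\Phi^{t-1-j}\Gamma\xi_j).$$

**Fact 2 (energy).** Let $\mathcal E(x,v)=\|v\|_M^2+x^\top H(x-v)$, summed over columns for matrix arguments. Multiplying (6) by $v_t+v_{t-1}$ shows that a noise-free step lowers $\mathcal E$ by exactly $\|v_t+v_{t-1}\|^2/(2\eta)$.

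**Fact 3 (virial identity).** Multiply (6) by $x_t$ and sum by parts. A square-summable noise-free trajectory with $v_{-1}=0$ satisfies
$$\sum_{t\ge0}\ell(x_t)=\frac{\|x_0\|^2}{2\eta}+\sum_{t\ge0}\|v_t\|_M^2.$$
If $\Lambda<\infty$, the same computation with $X_0=0$ gives $\Lambda=\sum_{t\ge0}\|V_t\|_M^2$.

**Fact 4 (frequency response).** For $z=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$, put
$$\varpi=|z-1|\in[2\omega/\pi,\omega],\qquad u=\frac{z-1}\eta,\qquad\tau=\frac{\beta\varpi^2}{\eta\delta}.$$
The symbol of (6) is
$$Z=H-\varpi^2M+\mathrm i\frac{\sin\omega}\eta I=H+uI-\tau P=H+(z-1)M_+-\frac{z-1}zM_-.$$
It is invertible for $0<\omega<\pi$. Put $T(\omega)=H^{1/2}Z^{-1}H^{1/2}$. If $\Lambda<\infty$, then $\sum_tX_tz^{-t}=Z^{-1}H^{1/2}$, and Parseval's identity gives $\Lambda=\frac1\pi\int_0^\pi\|T\|_F^2\,d\omega$.

## Appendix B. Proofs of the Upper Bounds

### B.1 Leaky subspaces

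In this subsection $\mu$ may be any positive lower bound on the spectrum, so that we can apply the results to invariant blocks of $H$. Constants may depend on $K$ and $A$.

**Proposition B.1.** Let a $k$-dimensional $U$ leak up to scale $\gamma$ with constant $K$. There is $c_0\in(0,1)$, depending only on $K$, such that the conditions
$$\eta\gamma\le c_0,\qquad\eta\delta\|H\|\le c_0,\qquad\delta\le c_0\eta\gamma,\qquad\eta\mu^2h\le A\delta\tag{8}$$
imply the following.

(i) $\|T(\omega)\|\lesssim1+\omega/(\eta\gamma)$ for all $\omega\in[0,\pi]$.

(ii) $\|\Phi^t\|\le\sqrt3$ and $\|\Phi^t\|\lesssim1/(\eta\mu t)$ for all $t\ge1$.

(iii) $\Lambda\lesssim\eta(k\gamma+S_k)+\delta\operatorname{tr}H/\gamma$.

*Proof.* Take $c_0\le1/(4K)$ and put $n_0=1/(\eta\mu)\ge1$. From $H\preceq2QHQ+2PHP$ and $P\preceq hH$ we get
$$H\preceq4Kc_0M\preceq M,\qquad M\preceq(1+A)n_0^2H.\tag{9}$$

**Part (i).** Suppose first that $\omega\le c_1/n_0$, for a small $c_1$ depending on $A$. Then (9) gives $\|H^{-1/2}(Z-H)H^{-1/2}\|\le1/2$, so $\|T\|\le2$. If $\omega\ge\pi/2$, then $\operatorname{Re}Z\preceq H-2M\preceq-H$, so $\|T\|\le1$.

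In the remaining range put $\nu=\omega/\eta\ge c_1\mu$, and let $Zx=H^{1/2}\zeta$ with $\|\zeta\|=1$. The imaginary part of $x^*Zx$ gives $\nu\|x\|^2\le2\|x\|_H$. Applying $Q$ to the equation gives
$$QH^{1/2}(H^{1/2}x-\zeta)=-uQx.\tag{10}$$
Now apply (4) to the vector $H^{1/2}x-\zeta$. Since $|u|\le\nu$,
$$\|x\|_H^2\lesssim1+\Big(\frac{\nu^2}s+s\Big)\|x\|^2\lesssim1+\Big(\frac\nu s+\frac s\nu\Big)\|x\|_H.$$
Choose $s$ to be the point of $[\mu,\gamma]$ nearest to $\nu$. This gives $\|x\|_H\lesssim1+\nu/\gamma$.

**Part (ii).** By (9), $\frac12\|\mathbf x\|^2\le\mathcal E(\mathbf x)\le\frac32\|\mathbf x\|^2$. Fact 2 then gives $\|\Phi^t\|\le\sqrt3$. We next bound the resolvent of $\Phi$ on the unit circle.

Let $D=H+\varpi^2M$. If $Zy=b$, then $\|y\|_D^2=2\|y\|_H^2-\operatorname{Re}y^*b$, and hence
$$\|y\|_D\lesssim\|y\|_H+\|b\|_{D^{-1}}.$$
Taking $b=H^{1/2}\zeta$ gives $\|D^{1/2}Z^{-1}H^{1/2}\|\lesssim1+\|T\|$. Since $Z^\top=Z$, the same bound holds for $\|H^{1/2}Z^{-1}D^{1/2}\|$. A second use of the display gives $\|D^{1/2}Z^{-1}D^{1/2}\|\lesssim1+\|T\|$.

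Suppose $(z-\Phi)(x,v)=(\phi,\psi)$ with $z\ne1$, and put $y=x-\phi/(z-1)$. Substitution gives
$$zv=(z-1)y+\psi,\qquad Zy=\frac{M_-\psi}z-\frac{H\phi}{z-1}.$$
The last right-hand side has $D^{-1}$-norm at most $(\|\psi\|_M+\|\phi\|_H)/\varpi$. Also $\|x\|_H\le\|y\|_D+\|\phi\|_H/\varpi$ and $\|v\|_M\le\|y\|_D+\|\psi\|_M$. With (i), this yields
$$\|(z-\Phi)^{-1}\|\lesssim\frac{1+\|T\|}\varpi\lesssim\frac1\omega+n_0.$$

At $z=1$ the equations are $v=\psi-\phi$ and $Hx=\phi/\eta+M_-\psi$. So (9) gives $\|(1-\Phi)^{-1}\|\lesssim n_0$, and a Neumann series extends this bound to $\omega\le c/n_0$. Negative frequencies follow by conjugation. Therefore
$$R:=\sup_{|z|=1}\|(z-\Phi)^{-1}\|\lesssim n_0,$$
and $\Phi$ has spectral radius below $1$.

By Plancherel's theorem, convolution with $(\Phi^j)_{j\ge0}$ has norm at most $R$ on square-summable sequences. Apply it to the sequence $\Phi^j\mathbf x\,\mathbf 1_{0\le j<t}$. The output at time $j<t$ is $(j+1)\Phi^j\mathbf x$, so
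$$\frac{t^3}9\|\Phi^t\mathbf x\|^2\le\sum_{j<t}(j+1)^2\|\Phi^j\mathbf x\|^2\le3tR^2\|\mathbf x\|^2.$$
This proves (ii). In particular $\Lambda<\infty$.

**Part (iii).** We split the integral for $\Lambda$ at $\omega=\eta\gamma$.

*Low frequencies.* Here $\arg u\in[\pi/2,3\pi/4]$, so $|\lambda+u|\gtrsim\lambda+\omega/\eta$ for $\lambda>0$. The matrix $T-H(H+uI)^{-1}$ has rank at most $k$, and it has norm $O(1)$ by (i). Thus
$$\|T\|_F^2\lesssim k+\sum_{i>k}\frac{\lambda_i^2}{(\lambda_i+\omega/\eta)^2}.$$
The integral of this over $[0,\eta\gamma]$ is $O(\eta(k\gamma+S_k))$.

*High frequencies.* For the rest of the proof, constants depend only on $K$. Let $Zx=H^{1/2}\zeta$ with $\omega\ge\eta\gamma$. Inequality (4) with $s=\gamma$, applied to $H^{1/2}x$, gives
$$\|x\|_H^2\le K\big(\|QHx\|^2/\gamma+\gamma\|Qx\|^2+\gamma\|Px\|^2\big).$$
By (10), $\|Qx\|\lesssim(\eta/\omega)(\|QHx\|+\|QH^{1/2}\zeta\|)$. By (8),
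$$\gamma\|Px\|^2\le2\eta\delta\gamma\|x\|_M^2\le2c_0\omega^2\|x\|_M^2\le5c_0\varpi^2\|x\|_M^2.$$
Sum over an orthonormal basis of vectors $\zeta$ and integrate. By Parseval's identity and Fact 3, the high frequencies contribute at most a constant times
$$\frac1\gamma\sum_{t\ge1}\|QHX_t\|_F^2+\eta\operatorname{tr}(QH)+c_0\Lambda.\tag{11}$$

By (7), $Q(V_{t+1}+V_t)=-\eta QH(2X_t+V_t)$ for $t\ge1$. By (9), $\|QHV_t\|_F^2\le K\gamma\|V_t\|_H^2\lesssim c_0\gamma\|V_t\|_M^2$. Facts 2 and 3 now give
$$\sum_{t\ge1}\|QHX_t\|_F^2\lesssim\frac{\mathcal E(X_2,V_1)}\eta+c_0\gamma\Lambda.$$
From (7) and $H\preceq M\preceq M_+$ we have
$$\|V_1\|_M\le\|PV_0\|_M+\|V_0\|_H,\quad\|X_2\|_H\le\|V_0\|_H+\|V_1\|_M,\quad\|V_0\|_H\le\|QV_0\|_H+\|PV_0\|_M.$$
Hence
$$\mathcal E(X_2,V_1)\lesssim\|QV_0\|_H^2+\|PV_0\|_M^2\lesssim\eta^2\gamma\operatorname{tr}(QH)+\eta\delta\operatorname{tr}H.$$
So (11) is $O(\eta\operatorname{tr}(QH)+\delta\operatorname{tr}H/\gamma+c_0\Lambda)$. Eigenvalue interlacing gives $\operatorname{tr}(QH)\le kK\gamma+S_k$. For $c_0$ small in terms of $K$, the term in $\Lambda$ is absorbed into the left-hand side. ∎

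**Lemma B.2.** Suppose $\mathbb R^d$ is an orthogonal sum of blocks invariant under $H$ and $P$. Suppose each block satisfies the hypotheses of Proposition B.1, with common $K,A,\mu$ and its own $\gamma$. Suppose also that a block of dimension $d'$ has load $O(d'\eta\gamma)$, and that the total load is $\Lambda\le B/32$. Then SM has halving time $O(1/(\eta\mu))$.

*Proof.* By (ii), choose an integer $n\asymp1/(\eta\mu)$ with $\|\Phi^n\|\le1/2$. Then $\|\Phi^t\|^2\le12\cdot2^{-t/n}$.

Let $J_t=\|X_t\|_H^2+\|V_{t-1}\|_M^2$. Fact 3 gives $\sum_tJ_t=2\Lambda$. Since $J_{t+n}\le J_t/4$ for $t\ge1$, we get $\sum_t2^{t/n}J_t\le8\Lambda$. By Fact 1 and (3), the numbers $L_t=\mathbb E\|\mathbf x_t\|^2$ satisfy
$$L_t\le12\cdot2^{-t/n}\ell(x_0)+\frac1B\sum_{j<t}J_{t-j}(2L_j+\sigma^2).$$
Induction gives $L_t\le24\cdot2^{-t/n}\ell(x_0)+\sigma^2$, which is the last-iterate bound.

For the average, let $\bar X_j=\frac1t\sum_{i=t}^{2t-1}X_{i-j}$. By orthogonality, its expected loss is at most
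$$12\cdot2^{-t/n}\ell(x_0)+\frac1B\sum_{j\ge0}\|\bar X_j\|_H^2\big(48\cdot2^{-j/n}\ell(x_0)+3\sigma^2\big).$$
Convexity and the weighted bound on $J$ show that the terms containing $\ell(x_0)$ sum to $O(2^{-t/n}\ell(x_0))$. Parseval's identity gives
$$\sum_j\|\bar X_j\|_H^2\lesssim\int_0^\pi\min\{1,(t\omega)^{-2}\}\|T\|_F^2\,d\omega.$$
On each block, split this integral at $\eta\gamma$. By (i) and the block's load bound, it is $O(d'/t+d'/(t^2\eta\gamma))$. This is $O(d'/t)$ for $t\ge n$. Summing over blocks finishes the proof. ∎

### B.2 Proof of Theorem 3.1(a)

**Lemma B.3.** Let $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, and let $d^{2/3}\le k\le d/2$. With probability at least $1-Ce^{-ck}$, the snapshot $U_k$ satisfies
$$\|QHQ\|\lesssim k^{-\alpha},\qquad h\asymp dk^{\alpha-1}.$$
On the same event, if $k\le d/4$, it leaks up to scale $\lambda_k$ with constant $O(1)$.

*Proof.* Work in the eigenbasis. We use the following bound (Davidson & Szarek, 2001). A standard Gaussian $p\times q$ matrix with $p\ge q$ has all its singular values within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

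Let $r=\lfloor k/4\rfloor$. A union bound over intervals $\mathcal I$ of rows gives, with the stated probability:

- $\|G_{\mathcal I}\|\le3\sqrt{|\mathcal I|}$ whenever $|\mathcal I|\ge k$;
- $\|G_{\mathcal I}b\|\ge\frac18\sqrt{|\mathcal I|}\,\|b\|$ for all $b$, whenever $|\mathcal I|\ge2k$;
- $\|G_{\le r}^\top w\|\ge\frac14\sqrt k\,\|w\|$ for all $w$.

Cutting the rows after $r$ into intervals of length at most $k$ gives
$$\|(H^{1/2}G)_{>r}\|^2\le9k\sum_{j\ge0}\lambda_{r+1+jk}\lesssim k^{1-\alpha}.\tag{12}$$

*Curvature of the complement.* Let $q\perp U_k$ be a unit vector and put $w=H^{1/2}q$. Then $G^\top w=0$. The third bullet and (12) give $\|w_{\le r}\|^2\lesssim k^{-\alpha}$. Also $\|w_{>r}\|^2\le\lambda_{r+1}$. Hence $\|QHQ\|\lesssim k^{-\alpha}$.

*The value of $h$.* We have $h=\max_{\|b\|=1}\|Gb\|^2/\|H^{1/2}Gb\|^2$, and the numerator is always of order $d$. The first $2k$ rows show that the denominator is $\gtrsim k^{1-\alpha}$. By (12), it is $\lesssim k^{1-\alpha}$ for $b\in\ker G_{\le r}$.

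*Leakage.* Given $s\in[\mu,\lambda_k]$, choose an integer $j\in[2k,d/2]$ with $\lambda_j\asymp s$. Let $\mathcal J=[1,2j]$ and $\mathcal I=(j,2j]$. For any $w$, we can write $QH^{1/2}w=H^{1/2}y$ with $y=w-Gb$ for some $b$. Then $\|y_{\mathcal J}\|^2\lesssim\|QH^{1/2}w\|^2/s$. Moreover,
$$\|G_{\mathcal J}b\|\lesssim\sqrt j\,\|b\|\lesssim\|G_{\mathcal I}b\|\le\|w_{\mathcal I}\|+\|y_{\mathcal I}\|.$$
Thus $\|w\|^2\lesssim\|y_{\mathcal J}\|^2+\|w_{>j}\|^2$. Since $\|w_{>j}\|^2\lesssim w^\top s(H+sI)^{-1}w$, inequality (4) follows. ∎

Now take $k=k_*$, which lies in $[d^{2/3},d/4]$ for large $d$. Set
$$\gamma=\lambda_k,\qquad\eta=\frac{\epsilon B}{k\gamma},\qquad\delta=\frac{c_0\eta k\gamma^2}{\operatorname{tr}H},\qquad0<\epsilon\le c_0.$$
The first three conditions in (8) follow from $B^2\le k$ and $k\gamma\le\operatorname{tr}H$. For the fourth,
$$\frac{\eta\mu^2h}\delta=\frac{\mu^2h\operatorname{tr}H}{c_0k\gamma^2}\lesssim d^{1-2\alpha}k^{3\alpha-2}\lesssim1,$$
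uniformly in $\epsilon$.

Since $S_k\lesssim k\gamma$, Proposition B.1(iii) gives $\Lambda\lesssim\eta k\gamma=\epsilon B$. For a small constant $\epsilon$, Lemma B.2 applies with a single block. The halving time is $O(k^{1-\alpha}d^\alpha/B)=O(N_*/B)$. ∎

### B.3 Proof of Theorem 4.1(b)

Let $n_1=F(k)/B+\sqrt{\lambda_1/\lambda_k}+\lambda_{k+1}/\mu$. Set
$$\eta=\frac\epsilon{\mu n_1},\qquad\delta=\frac{c_0\eta\mu^2}{\lambda_k},\qquad0<\epsilon\le c_0.$$
The blocks are the planes $\operatorname{span}(e_i,e_{d+1-i})$ for $i\le k$, and the remaining eigenlines.

On the $i$-th plane put $\gamma=\mu\sqrt{\lambda_i/\lambda_k}\ge\mu$ and $\lambda'=\lambda_{d+1-i}\le\chi\mu$. Then $\lambda_i\sin^2\theta_i=\gamma/2$, so $\|QHQ\|\le(\frac12+\chi)\gamma$. For $w=(w_1,w_2)$,
$$\|QH^{1/2}w\|=\big|\sqrt{\gamma/2}\,w_1-\sqrt{\lambda'}\cos\theta_i\,w_2\big|,\qquad\text{so}\qquad w_1^2\le\frac4\gamma\|QH^{1/2}w\|^2+4\chi w_2^2.$$
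Since $s/(\lambda'+s)\ge1/(1+\chi)$ for $s\ge\mu$, inequality (4) holds with $K$ depending only on $\chi$. On this plane we also have
$$h\le\frac1{\lambda_i}+\frac{\sin^2\theta_i}\mu\le\frac3{2\lambda_k},\qquad\delta\lambda_i=c_0\eta\gamma^2.$$

On an eigenline with eigenvalue $\lambda$, take $\gamma=\lambda$. There $Q=I$ and $h=0$, and (4) is immediate.

Every block has $\eta\gamma\le\epsilon$ and $\delta\le c_0\eta\mu\le c_0\eta\gamma$. So (8) holds with $A=3/(2c_0)$, and each block has load $O(\eta\gamma)$. The values of $\gamma$ sum to at most $\mu F(k)$, which gives $\Lambda\lesssim\epsilon B$. For small $\epsilon$, Lemma B.2 gives halving time $O(n_1)$. At $B=1$ we have $n_1\le2F(k)$. ∎

## Appendix C. Proofs of the Lower Bounds

**Lemma C.1.** Let $\sigma=0$, and suppose that $n=\sup_{x_0}\sum_t\mathbb E\ell(x_t)/\ell(x_0)$ is finite. Then $\Lambda\le B$, and the following hold.

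(a) $n\ge1/(2\eta\mu)$.

(b) $n^2\ge h/(8\eta\delta)$.

(c) $\eta\operatorname{tr}(QH)\le2B$.

(d) $\eta\delta\operatorname{tr}H\le(2\eta\|QHQ\|+8\delta)B$.

(e) $\sum_ir_i\le(16\pi+1)B$, where $r_i=\min\{\eta\lambda_i,\sqrt{\eta\delta\lambda_i}\}$.

*Proof.* Let $\mathcal L=\sum_t\mathbb E\ell(x_t)$. Fact 1 and (3) give $\mathcal L\ge\ell(x_0)+\Lambda\mathcal L/B$, so $\Lambda\le B$. By Fact 1, the noise-free trajectory also satisfies $\sum_t\ell(x_t)\le n\ell(x_0)$.

**(a)** Apply Fact 3 with $x_0=e_d$.

**(b)** Choose $x_0$ with $\ell(x_0)=1$ and $\|Px_0\|^2=h$. Along the noise-free trajectory, $\sum_t\|Px_t\|^2\le hn$. Fact 3 gives $\sum_t\|Pv_t\|^2\le2\eta\delta n$. Telescoping and Cauchy–Schwarz yield
$$h\le\sum_t\|Pv_t\|\big(\|Px_t\|+\|Px_{t+1}\|\big)\le2n\sqrt{2\eta\delta h}.$$

**(c)** Fact 3 gives
$$\Lambda\ge\|V_0\|_M^2\ge\frac\eta2\big(\operatorname{tr}(QH)+\delta\operatorname{tr}(PH)\big).\tag{13}$$

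**(d)** The impulse response dissipates all of its initial energy $\|V_0\|_M^2$. By Fact 2,
$$\|V_0\|_F^2+\frac{2\beta}\delta\|PV_0\|_F^2=\sum_{t\ge1}\|V_t+V_{t-1}\|_F^2\le\|V_0\|_F^2+2\langle V_0,V_1\rangle+4\sum_{t\ge1}\|V_t\|_F^2.$$
By (7),
$$\langle V_0,V_1\rangle=\beta\|PV_0\|_F^2-\operatorname{tr}(M_+^{-2}HM_+^{-1}H)\le\beta\|PV_0\|_F^2.$$
By (7) and Fact 3, $\sum_{t\ge1}\|V_t\|_F^2\le(\eta^2\|QHQ\|+2\eta\delta)\Lambda$. Since $\|PV_0\|_F^2=\eta^2\delta^2\operatorname{tr}(PH)$, we get
$$\beta^2\eta\delta\operatorname{tr}(PH)\le(2\eta\|QHQ\|+4\delta)\Lambda.$$
Inequality (13) gives $\eta\delta\big(\operatorname{tr}(QH)+(1-\beta^2)\operatorname{tr}(PH)\big)\le4\delta\Lambda$. Adding the two bounds proves (d).

**(e)** Since $M_+^{-1}\succeq\eta\delta I$, we have $\Lambda\ge\|X_1\|_H^2\ge\sum_i(\eta\delta\lambda_i)^2\ge\sum_{r_i>1}r_i$.

Now fix $i$ with $r_i\le1$, and let $0<\omega\le r_i/4$. Then $|u|+\tau\le5\lambda_i/16$. Put $W=H^{1/2}(uI-\tau P)^{-1}H^{1/2}$, so that $I+W$ is invertible and $T(I+W)=W$. Both $u$ and $u-\tau$ have argument in $[\pi/2,\pi)$. For $w$ in the complex span of $e_1,\dots,e_i$, it follows that
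$$\operatorname{Re}\big(e^{3\pi\mathrm i/4}w^*Ww\big)\ge\frac{w^*Hw}{\sqrt2(|u|+\tau)}\ge\|w\|^2.$$
Hence $\|Ww\|\ge\|w\|$, and so $\|T(I+W)w\|\ge\frac12\|(I+W)w\|$. The $i$-th singular value of $T(\omega)$ is therefore at least $1/2$. Fact 4 gives $\Lambda\ge\sum_{r_i\le1}r_i/(16\pi)$. ∎

**Proof of Theorem 4.1(a).** Parts (a) and (c) give $Bn\ge\operatorname{tr}(QH)/(4\mu)\ge S_k/(4\mu)$. If $k\ge1$, the Courant–Fischer theorem gives $h\ge1/\lambda_k$. So (a) and (b) give $nr_i\ge\sqrt{\lambda_i/(8\lambda_k)}$ for $i\le k$. Now apply (e). ∎

**Proof of Theorem 3.1(b).** If $k\le k_*$, then $\mathcal N(U_k)\ge S_{k_*}/(4\mu)\gtrsim N_*$.

Let $k_*<k\le d/2$. By (d), either $\eta\operatorname{tr}H\le16B$ or $\delta\operatorname{tr}H\le4B\|QHQ\|$. In the first case, (a) gives $Bn\gtrsim d^\alpha\ge N_*$. In the second case, (b), (c), Lemma B.3 and $\operatorname{tr}(QH)\ge S_k\gtrsim k^{1-\alpha}$ give
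$$(Bn)^2\ge\frac{h\operatorname{tr}H\operatorname{tr}(QH)}{64\|QHQ\|}\gtrsim dk^\alpha\ge N_*^2.\qquad∎$$

**Proof of Proposition 2.1.** Let $p$ be a real monic quadratic with both roots in the open unit disc, and let $q$ be a real polynomial of degree at most one. The Yule–Walker formulas for a second-order autoregression give
$$\frac1\pi\int_0^\pi\Big|\frac qp(e^{\mathrm i\omega})\Big|^2d\omega=\frac1{2(1-p(0))}\Big(\frac{q(1)^2}{p(1)}+\frac{q(-1)^2}{p(-1)}\Big).\tag{14}$$

Consider (2) along $e_i$. Put
$$b_i=\eta(1-\rho)\lambda_i,\qquad q(z)=b_i(z-\beta)+\eta\rho\delta\lambda_iz,\qquad p(z)=(z-1)(z-\beta)+q(z).$$
The noise-free trajectory started at $1$ has transform $z(z-\beta)/p$, and the normalized noise response has transform $q/p$.

If $n<\infty$, the roots of $p$ lie in the open disc. We also have $1-p(0)\le\delta+b_i$, $p(1)=q(1)=\eta\delta\lambda_i$, $0<p(-1)\le2(1+\beta)$ and $|q(-1)|\ge(1+\beta)b_i$. Let $\Lambda_i$ be the load of this direction. Then (14) and $b_i\le\eta\lambda_i$ give
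$$n\ge\max\Big\{\frac1{4(\delta+b_i)},\frac1{4\eta\lambda_i}\Big\},\qquad\Lambda_i\ge\max\Big\{\frac{\eta\delta\lambda_i}{2(\delta+b_i)},\frac{b_i}4\Big\}.$$
As in Lemma C.1, $\sum_i\Lambda_i\le B$.

(a) Under SM, an eigenvector in $U$ or $U^\perp$ decouples. It follows (2) with $\rho=1$, taking $\beta=0$ in the second case. So it contributes at least $\eta\lambda_i/2$ to $\Lambda$. Combine this with Lemma C.1(a).

(b) Let $N=Bn$. We may assume $N\le\operatorname{tr}H/(32\mu)$, since the claim is immediate otherwise. From $\sum_ib_i\le4B$ we get $b_i\le4B\lambda_i/\operatorname{tr}H$. In particular $b_d\le1/(8n)$, and so $\delta\ge1/(8n)$. Therefore
$$N\ge n\sum_i\Lambda_i\ge\frac1{8\mu}\sum_i\frac{\lambda_i}{1+32N\lambda_i/\operatorname{tr}H}.$$
For a power law with $N\le d^\alpha$, the indices $i\le N^{1/\alpha}$ give $N\gtrsim d^\alpha N^{1/\alpha-1}$. This rearranges to the stated bound. ∎

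## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** Normalize $x^*=0$ and $f(0)=0$. Use the subspace (5), but with every $\sin^2\theta_i$ equal to $1/(2\sqrt\kappa)$. Set
$$\delta=\eta\mu=\frac1{12\chi(\sqrt\kappa+\lambda_{k+1}/\mu)}.$$
Then $\eta\|QHQ\|\le1$ and $\beta\ge1/2$. On each plane, $\|g\|^2\le4\sqrt\kappa\|Qg\|^2+6\sqrt\kappa\langle g,e_{d+1-i}\rangle^2$. On the remaining eigenlines, $Qg=g$. Hence for all $g$,
$$\eta\|g\|^2\le\frac{\beta\eta}\delta\|Qg\|^2+\frac12\|g\|_{H^{-1}}^2.\tag{15}$$

Put $y_t=x_t+\eta m_{t-1}$ and $w_t=x_t-\frac{\eta\beta}\delta m_{t-1}$. Then $y_{t+1}=x_t-\eta Qg_t$, $w_{t+1}=w_t-\eta g_t$ and $w_t-y_t=-\frac\eta\delta m_{t-1}$. Define
$$\Psi'_t=\frac{\|w_t\|^2+\|w_t-y_t\|^2}{2\eta},\qquad\Psi_t=\Psi'_t+\frac{2\beta}\delta f(y_t).$$
Expanding the squares and using $1-\beta^2\ge\delta$ gives
$$\Psi'_{t+1}-\Psi'_t\le-\langle g_t,x_t\rangle-\frac{2\beta}\delta\langle g_t,x_t-y_t\rangle+\eta\|g_t\|^2-\frac\mu2\|w_t-y_t\|^2.$$
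Convexity, smoothness and cocoercivity give, respectively,
$$\langle g_t,x_t-y_t\rangle\ge f(x_t)-f(y_t),\quad f(x_t)\ge f(y_{t+1})+\frac\eta2\|Qg_t\|^2,\quad\langle g_t,x_t\rangle\ge f(x_t)+\frac12\|g_t\|_{H^{-1}}^2.$$
Together with (15), these yield
$$\Psi_t-\Psi_{t+1}\ge f(x_t)+\frac\mu2\|w_t-y_t\|^2\ge\frac\delta4\Big(\Psi'_t+\frac{2\beta}\delta f(y_{t+1})\Big).$$
The second inequality uses $\|w_t\|^2\le2\|x_t\|^2+2\|w_t-y_t\|^2$ and $f(x_t)\ge\max\{\frac\mu2\|x_t\|^2,f(y_{t+1})\}$.

Adding two consecutive steps gives $\Psi_t-\Psi_{t+2}\ge\frac\delta4\Psi_{t+1}\ge\frac\delta4\Psi_{t+2}$. Finally, $\mu\|x_t\|^2\le4\delta\Psi_t$ and $\delta\Psi_0\le3f(x_0)$. ∎

**Proof of Theorem 5.2.** Consider one period, of length $n\ge320S_j/\mu$. First take $\beta=1$, so that $x_{t+1}=x_t-\eta Qg_t$.

Let $x^\circ$ minimize $\ell$ on $x_0+U^\perp$. Since $H^{1/2}U^\perp=\operatorname{range}(G)^\perp$, the vector $H^{1/2}x^\circ$ is the projection of $H^{1/2}x_0$ onto a uniformly random $k$-dimensional subspace. Hence $\mathbb E\ell(x^\circ)=\frac kd\ell(x_0)\le\frac12\ell(x_0)$.

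Condition on $U$. The noise-free loss is nonincreasing and is at most $\ell(x^\circ)+e^{-2\eta\mu t}\ell(x_0)$. The load is $\sum\eta\lambda/(2-\eta\lambda)\le1/20$, where the sum runs over the eigenvalues of $QHQ$. By Fact 1, (3) and induction, $\mathbb E\ell(x_t)\le\frac{10}9\ell(x_0)$. So the noise adds at most $\ell(x_0)/9$.

Theorem 10.5 of Halko et al. (2011), with target rank $j$ and oversampling $j+1$, states that $\mathbb E\|QH^{1/2}\|_F\le\sqrt{2S_j}$. Since $e^{-y}\le1/(2\sqrt y)$ for $y>0$,
$$\mathbb Ee^{-2\eta\mu n}\le\frac12\sqrt{\frac{20S_j}{\mu n}}\le\frac18.$$
The total factor is at most $\frac12+\frac18+\frac19<\frac34$.

For general $\beta$, $\mathbb E\ell(x_n)$ is a quadratic form in $x_0$ whose coefficients are polynomials in $\beta$. The bound $3/4$ therefore holds for all $x_0$ once $\beta$ is close enough to $1$. ∎
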